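\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Sout}{S_{\mathsf{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Removing Duality from the Leave-One-Out Analysis\\ of Hard-Margin Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can be evaluated without fresh data by withholding each example in turn, retraining, and recording the loss on the withheld example. For the hard-margin support vector machine, Raginsky and Recht showed that these hinge losses add up to at most $R^2\|f_S\|^2$ on every separable sample $S$, where $R$ is the radius of the data and $f_S$ is the classifier trained on all of $S$. Their proof, in keeping with a tradition that goes back to Vapnik and Chervonenkis, passes through the dual program. This paper gives a proof of a few lines that involves no dual variables. One explicit linear combination of $f_S$ and the retrained classifiers satisfies all of the margin constraints, and testing the optimality of $f_S$ against it yields the bound with its sharp constant. The only tools are the Cauchy--Schwarz inequality and the optimality condition for the shortest vector in a convex set.
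\end{abstract}

\section{Introduction}

Many generalization bounds consist of a deterministic inequality followed by an expectation. \citet{RR26} develop this observation systematically. They treat the sample as a parameter of an optimization problem and derive inequalities, called variational principles, that describe how the solution responds when the sample changes. The result they highlight as new and tight, and which we take as their main theorem, is their Theorem~5: the leave-one-out hinge loss of the hard-margin support vector machine is at most $R^2\|f_S\|^2/n$. Its expectation gives the optimal rate for classification with a margin. In this paper, we give a simpler proof of that theorem, with the same hypotheses and the same constant.

Bounds of this type originate with \citet{VC74}. The established method is to control the effect of deleting an example by the Lagrange multiplier of that example; see \citet{JH99}, \citet{VC00}, and, for general kernel methods, \citet{Zhang03}. Raginsky and Recht also follow this route. They apply strong duality to the full problem and to each reduced problem, bound the difference of the optimal values from both sides using two dual feasible points, optimize over a free multiplier, and finally use the fact that the optimal multipliers sum to $\|f_S\|^2$. For the misclassification rate, which the hinge loss dominates, \citet{HK19} gave a proof that moves many of the steps to the primal space.

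Our proof replaces all of the duality theory by a single feasible point, formed by weighting each retrained classifier by the reciprocal of its loss. To our knowledge this step is new, but it has two relatives. Combining points that each violate just one constraint into a point that violates none is the idea of the proof of Helly's theorem by \citet{Radon21}. Closer to our subject, \citet{HK26} average the separators obtained by deleting random sets of examples, and analyze the average through the Karush--Kuhn--Tucker conditions to obtain high-probability bounds. The other step of our proof, which uses optimality to control the distance between two solutions, is standard in stability analysis \citep{BE02}; for a recent use with hard margins, see \citet{HMS26}.

Section~\ref{sec:setup} fixes the notation and recalls the optimality condition. Section~\ref{sec:loo} contains the proof, followed by a comparison with the dual argument and two applications. Section~\ref{sec:two} records that the two-sample bounds of Raginsky and Recht for classification and interpolation follow from the same optimality condition. Their results on quadratic growth and convex evaluations are independent of these, and we do not revisit them.

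\section{The setup}\label{sec:setup}

Let $\cF$ be a real Hilbert space. A sample $S$ is a list of pairs $(u_i,y_i)\in\cF\times\{-1,1\}$, $i=1,\dots,n$, and $S\setminus i$ is the list with its $i$th entry deleted. We absorb the labels by setting $v_i:=y_iu_i$. The feasible set of the hard-margin problem is
\begin{align*}
\cC(S):=\{g\in\cF:\ip{g}{v_j}\ge1\text{ for }j=1,\dots,n\}.
\end{align*}
We call $S$ \emph{separable} if this closed convex set is nonempty. It then has a unique element of least norm, the maximum-margin solution $f_S$. Deleting examples can only enlarge the feasible set, so each $f_{S\setminus i}$ exists whenever $f_S$ does. (The empty sample has the solution $0$.)

\paragraph{The optimality condition.} If $f$ has the least norm in a convex set $\cC\subseteq\cF$, then
\begin{align}\label{eq:opt}
\ip{f}{g-f}\ge0\qquad\text{for all }g\in\cC.
\end{align}
Indeed, $t\mapsto\frac12\|f+t(g-f)\|^2$ attains its minimum over $[0,1]$ at $t=0$, and the left-hand side of \eqref{eq:opt} is its derivative there.

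\section{A variational principle for the leave-one-out error}\label{sec:loo}

The classifier $f_{S\setminus i}$ can violate only the $i$th constraint. If we weight it by the reciprocal of its violation, it contributes a deficit of exactly one. These deficits occur in different constraints, so they do not accumulate when we sum over $i$, and adding a single copy of $f_S$ repairs all of them. This is the whole idea of the proof.

\begin{theorem}[{\citealp[Theorem~5]{RR26}}]\label{thm:loo}
Let $S$ be a separable sample of size $n$, and let $R:=\max_i\|u_i\|$. Then
\begin{align*}
\frac1n\sum_{i=1}^n\max\big(1-y_i\ip{f_{S\setminus i}}{u_i},0\big)\le\frac{R^2\|f_S\|^2}{n}.
\end{align*}
\end{theorem}

\begin{proof}
Write $f:=f_S$, $f_i:=f_{S\setminus i}$, and $h_i:=1-\ip{f_i}{v_i}$. Let $i$ range only over the indices with $h_i>0$; if there are none, there is nothing to prove. Set
\begin{align*}
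W:=\sum_i\frac1{h_i},\qquad g:=\frac1W\Big(f+\sum_i\frac{f_i}{h_i}\Big).
\end{align*}
For any $j\in\{1,\dots,n\}$, the number $\ip{f_i}{v_j}/h_i$ is at least $1/h_i$ if $i\ne j$ and equals $1/h_i-1$ if $i=j$. Hence $W\ip{g}{v_j}\ge1+(W-1)=W$, that is, $g\in\cC(S)$. By \eqref{eq:opt},
\begin{align}\label{eq:budget}
0\le W\ip{f}{g-f}=\|f\|^2-\sum_i\frac{\ip{f}{f-f_i}}{h_i}.
\end{align}
Since $f\in\cC(S\setminus i)$, \eqref{eq:opt} also gives $\ip{f_i}{f-f_i}\ge0$. Applying Cauchy--Schwarz to $0<h_i\le\ip{f-f_i}{v_i}$, we therefore get
\begin{align}\label{eq:cost}
h_i^2\le R^2\|f-f_i\|^2\le R^2\ip{f}{f-f_i}.
\end{align}
Divide by $h_i$, sum over $i$, and use \eqref{eq:budget} to obtain $\sum_ih_i\le R^2\|f\|^2$.
\end{proof}

\noindent The constant cannot be improved. If the $u_i$ are orthogonal with common norm $R$, then $f=R^{-2}\sum_jv_j$ and $f_i=R^{-2}\sum_{j\ne i}v_j$, so both sides of the inequality in the theorem equal one. When the norms differ, we may keep $\|u_i\|$ in place of $R$ in \eqref{eq:cost} and obtain $\sum_ih_i/\|u_i\|^2\le\|f\|^2$, a refinement that is also implicit in the proof of Raginsky and Recht.

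\paragraph{Comparison with the dual argument.} Duality theory supplies multipliers $\beta_j\ge0$ with $f=\sum_j\beta_jv_j$ and $\sum_j\beta_j=\|f\|^2$. Granting these facts, one could compute, much as \citet{HK26} do for their averaged separator, that
\begin{align*}
\ip{f}{f-f_i}=\sum_{j=1}^n\beta_j\big(1-\ip{f_i}{v_j}\big)\le\beta_ih_i,
\end{align*}
and then sum to recover \eqref{eq:budget}. This is already shorter than the two-sided comparison of optimal values, but it still rests on an existence theorem for nonnegative multipliers and on complementary slackness. Those results give information about each example separately, whereas Theorem~\ref{thm:loo} needs only the sum. The proof above obtains the sum by substituting $g$ into the constraints.

\paragraph{Passing to random samples.} Suppose that the examples are i.i.d., and that $\|u\|\le R$ and $y\ip{f_\star}{u}\ge1$ almost surely for some fixed $f_\star$ with $\|f_\star\|\le B$. Apply Theorem~\ref{thm:loo} to $n+1$ examples. Their maximum-margin solution has norm at most $B$, and the $n+1$ leave-one-out losses have the same expectation. Thus, for a sample $S$ of size $n$ and an independent example $(u,y)$,
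\begin{align*}
\mathbf{P}\big[y\ip{f_S}{u}\le0\big]\le\mathbf{E}\big[\max(1-y\ip{f_S}{u},0)\big]\le\frac{R^2B^2}{n+1}.
\end{align*}

\paragraph{Classifiers with an intercept.} The same proof gives a hinge-loss form of the classical radius--margin bound for affine classifiers. Suppose that each label occurs at least twice in $S$. Let $(f,b)$ minimize $\|f\|$ subject to $y_j(\ip{f}{u_j}+b)\ge1$ for all $j$, and let $(f_i,b_i)$ do the same for $S\setminus i$. Put $h_i:=1-y_i(\ip{f_i}{u_i}+b_i)$ and $\Delta:=\max_{j,k}\|u_j-u_k\|$. We claim that
\begin{align*}
\sum_{i=1}^n\max(h_i,0)\le\Delta^2\|f\|^2.
\end{align*}
The vectors that are feasible with some intercept form a convex set, so \eqref{eq:opt} applies to them. The vector $g$ is feasible with the intercept $(b+\sum_ib_i/h_i)/W$, so \eqref{eq:budget} is unchanged.

Next, $(f_i,b_i)$ has margin exactly one at some example $k$ with $y_k=-y_i$. Otherwise a small shift of $b_i$ in the direction $y_i$ would make all constraints of $S\setminus i$ strict, and we could scale the pair down. This would contradict minimality, because $f_i\ne0$ when both labels are present. Adding the changes in margin from $(f_i,b_i)$ to $(f,b)$ at the examples $i$ and $k$ cancels the intercepts and gives
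\begin{align*}
h_i\le y_i\ip{f-f_i}{u_i-u_k}.
\end{align*}
Hence \eqref{eq:cost} holds with $\Delta$ in place of $R$, and the claim follows as before.

\section{Variational principles for two samples}\label{sec:two}

Raginsky and Recht use duality for one other theorem, which compares a training sample $\Sin$ with a test sample $\Sout$. It can be avoided there as well. Expanding the square shows that \eqref{eq:opt} is equivalent to the familiar Pythagorean inequality
\begin{align}\label{eq:pyth}
\|g-f\|^2\le\|g\|^2-\|f\|^2\qquad\text{for all }g\in\cC,
\end{align}
and nothing more is needed. In the statement below, their hypothesis that the comparison function labels the data correctly is read as $g\in\cC(\Sin)\cap\cC(\Sout)$. Some normalization of the margin is necessary, since otherwise $g$ could be scaled toward zero.

\begin{theorem}[{\citealp[Theorem~4]{RR26}}]
Let $g\in\cC(\Sin)\cap\cC(\Sout)$, and let $K$ be the Gram matrix of the vectors $u$ occurring in $\Sout$. Then
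\begin{align*}
\sum_{(u,y)\in\Sout}\max\big(1-y\ip{f_{\Sin}}{u},0\big)^2\le\lambda_{\max}(K)\big(\|g\|^2-\|f_{\Sin}\|^2\big).
\end{align*}
\end{theorem}

\begin{proof}
Let $d:=g-f_{\Sin}$, and let $T$ be the linear map sending $e\in\cF$ to $(\ip{e}{u})_{(u,y)\in\Sout}$, so that $K=TT^*$. Since $y\ip{g}{u}\ge1$, the hinge loss at $(u,y)$ is at most $|\ip{d}{u}|$. The sum is therefore at most $\|Td\|_2^2\le\lambda_{\max}(K)\|d\|^2$. Now apply \eqref{eq:pyth} with $\cC=\cC(\Sin)$.
\end{proof}

\noindent This is the classical optimal recovery argument of \citet{GW59}, applied to inequality constraints. With equality constraints, it is the proof of Theorem~1 of \citet{RR26}, which we recall for comparison and with no claim of novelty. Let the labels be real, let $f$ be a minimum-norm interpolant of $\Sin$, and let $g$ interpolate both samples. Let $D^2$ be the supremum of $\|Te\|_2^2/|\Sout|$ over all $e$ with $\|e\|\le1$ that vanish on the inputs of $\Sin$. Since $g-f$ vanishes on those inputs,
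\begin{align*}
\frac1{|\Sout|}\sum_{(u,y)\in\Sout}\big(y-\ip{f}{u}\big)^2=\frac{\|T(g-f)\|_2^2}{|\Sout|}\le D^2\|g-f\|^2\le D^2\big(\|g\|^2-\|f\|^2\big).
\end{align*}
The first inequality holds in any Banach space, with the inputs $u$ read as linear functionals. The second is \eqref{eq:pyth} for the set of interpolants of $\Sin$.

\end{document}
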